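# THE EFFECTIVE SAMPLE SIZE OF TWO-PASS FOURIER-SERIES DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Anderson and de Figueiredo estimate a density in two passes. A pilot estimate from $N_1$ observations defines a change of variable, and a weighted Fourier series in the new variable is fitted to $N_2\ge N_1$ further observations. We find the best worst-case $L_1$ risk of this scheme, over all pilots with $L_1$ risk at most $A$ and all weights depending on the first sample. The densities are periodic, with $p$th derivative bounded by a sufficiently large constant, and $A$ ranges from the best attainable order up to $1/10$. The risk has exact order $M^{-p/(2p+1)}$, where

$$M=\max\{AN_2,\ \sqrt{N_1N_2}\}.$$

Thus a uniformly consistent pilot built from a vanishing fraction of the data always destroys the minimax rate, which the untransformed series attains. The lower bound persists when an oracle selects the truncation point among the first $N_2$. For integrated square error, a one-parameter example exhibits a further loss.

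*Key words and phrases.* Density estimation, transformation to uniformity, pilot sample, minimax risk, Fourier series.

## 1. Introduction

**A. Background.** Fourier-series estimators of a probability density function (pdf) were studied by Kronmal and Tarter [10], and weighted series by Watson [15]. For densities with $p$ bounded derivatives, suitable weights give an $L_1$ error of order $N^{-p/(2p+1)}$ from $N$ observations. No estimator does uniformly better [3].

Anderson and de Figueiredo [1] proposed to adapt the series to the data. They form a pilot estimate $\hat g$ from $N_1$ observations, integrate it to obtain $\hat G$, and expand in the functions $\exp(2\pi ik\hat G(x))$. Their chief result [1, Theorem (3.C.13)] concerns a fixed density and a point where it is positive. If $N_1$ is large and $N_2\to\infty$, the leading coefficient of the bias is, with high probability, as small as desired. They also examine the choice of basis from a worst-case standpoint [1, Section 3.D], but there the smoothness bound is imposed on the transformed density.

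The closest later work is that of Ruppert and Cline [13], who iterate a kernel version of the transformation on a single sample. They show that $k$ steps match the rate of a kernel of order $2k$. Hössjer and Ruppert [7] give the asymptotic expansion, in which the later steps have effective bandwidth $h/f(x)$. Devroye and Györfi [5] treat transformed kernel estimates in $L_1$, a loss which is invariant under the change of variable.

Related methods are known to be sensitive to regions of low density. Kerkyacharian and Picard [8] use a Muckenhoupt condition for warped wavelets in regression, and Zhao and Lai [17] analyze the difficulty for nearest-neighbor estimates. Patschkowski and Rohde [12] show, for smoothness at most two, that the best local bandwidth shrinks where the density is small.

These results leave open what the scheme of [1] could achieve with a better pilot and better weights. We know of no earlier lower bound covering all such choices. The bounds for linear estimators in [6] do not apply, since they rest on inhomogeneous smoothness. On the classes considered here a linear estimator is rate-optimal.

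**B. Summary of results.** In Section 2 we prove a lower bound for arbitrary pilots of given accuracy and arbitrary weights depending on the first sample. It uses only infinitely differentiable densities which vanish near the endpoints, as required in [1]. We extend it to weights chosen by an oracle from a list of moderate size. In Section 3 we construct two pilots which between them attain the bound, for every integer $p\ge1$. This gives the main result, Theorem (3.D.1). In Section 4 we show that, for large $p$, the mean integrated square error can be of larger order than the square of the optimal $L_1$ rate.

**C. Notation and conventions.**

(1) Functions on $[0,1]$ are extended with period 1. We write $*$ for periodic convolution, $|U|$ for Lebesgue measure, and $TV(\psi)$ for total variation over a period.

(2) An integer $p\ge1$ and a number $L>0$ are fixed, and $s\equiv p/(2p+1)$. Positive constants $c,C$ depend only on $p$ and $L$, and may change from line to line.

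(3) $W$ is the class of periodic pdf's $f$ for which $f^{(p-1)}$ is Lipschitz with constant $L$. It is convex, compact in the uniform norm, and uniformly Lipschitz. $W^\circ$ consists of its $C^\infty$ members which vanish near 0 and 1.

(4) $X_1,\dots,X_{N_1+N_2}$ are independent with pdf $f$, where $1\le N_1\le N_2$. The first sample is $Y\equiv(X_1,\dots,X_{N_1})$. A *pilot* is a pdf $\hat g$, positive almost everywhere, which is a measurable function of $Y$. It has *accuracy $A$* on a class if $E_f\|\hat g-f\|_1\le A$ for every $f$ in the class.

(5) Put $\hat G(x)\equiv\int_0^x\hat g$. A *two-pass estimator* is

$$\hat f(x)\equiv\hat a(x)+\frac{\hat g(x)}{N_2}\sum_{j>N_1}K(\hat G(x)-\hat G(X_j)),$$

where the real functions $K,\hat a\in L_1[0,1]$ may depend measurably on $Y$. The series weights $w_k$ are the Fourier coefficients of $K$. The estimator of [1, (3.B.4)] has $\hat a=0$. The offset $\hat a$ allows, among other things, the first sample to be used again in the second pass. We write $K_0\equiv K-\int_0^1K$.

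(6) When $Y$ is held fixed we write $g,G$ for $\hat g,\hat G$. The variables $G(X_j)$, $j>N_1$, then have pdf $r\equiv(f/g)\circ G^{-1}$, and $\|r-1\|_1=\|f-g\|_1$. The conditional mean of $\hat f$ is $\hat a+Pf$, where

$$(P\psi)(x)\equiv g(x)\int_0^1K(G(x)-G(y))\psi(y)\,dy.$$

If $\int\psi=0$, then $K$ may be replaced by $K_0$ in this formula.

## 2. Lower bounds

**A. Random error and concentration of the kernel.** We first show that a kernel with small random error has little mass on any small set. No assumption is made about its shape.

(1) LEMMA. *Let $T_1,\dots,T_N$ be independent with pdf $r$, where $\|r-1\|_1\le\frac12$. For $K\in L_1$ put*

$$V\equiv E\Big\|\frac1N\sum_jK(\cdot-T_j)-K*r\Big\|_1 .$$

*Then, for every measurable $U\subset[0,1]$,*

$$\int_U|K_0|\le 28\,V\sqrt{1+N|U|}.$$

PROOF. We have $\int\min(r,1)\ge\frac34$. A product of three numbers in $[0,1]$ is at least their sum minus 2. Hence

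$$\int_S r(t-y)\,r(t-y')\,dt\ge\tfrac14\qquad\text{for all } y,y'\text{ whenever }|S|\ge\tfrac34. \tag{2}$$

Let $T_j'$ be independent copies of the $T_j$, and put $Z_j(t)\equiv K(t-T_j)-K(t-T_j')$. These variables are independent and symmetric, so Khintchine's inequality gives

$$2V\ge\frac1N\int_0^1E\Big|\sum_jZ_j(t)\Big|\,dt\ge\frac1{\sqrt3\,N}\int_0^1E\Big(\sum_jZ_j(t)^2\Big)^{1/2}dt .$$

Fix $t$. Let $\nu$ be the number of $j$ with $t-T_j\in U$ modulo 1, and let $\pi(t)\equiv\Pr\{t-T_1\in U\}$. By the Cauchy-Schwarz inequality, $(\sum Z_j^2)^{1/2}$ is at least $\nu^{-1/2}$ times the sum of $|Z_j|$ over these $j$. Given $T_1,T_1'$ with $t-T_1\in U$, the mean of $\nu$ is at most $1+N\pi(t)$. Jensen's inequality therefore yields

$$E\Big(\sum_jZ_j^2\Big)^{1/2}\ge\frac{N\,E[\,|Z_1|\,1\{t-T_1\in U\}]}{\sqrt{1+N\pi(t)}} .$$

Since $\int\pi(t)\,dt=|U|$, the set $S\equiv\{t:\pi(t)\le4|U|\}$ has measure at least $\frac34$. Integrating over $S$ and using (2), we get

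$$2\sqrt3\,V\sqrt{1+4N|U|}\ge\frac14\int_U\int_0^1|K(y)-K(y')|\,dy'\,dy\ge\frac14\int_U|K_0| .\qquad\square$$

**B. Densities with a low plateau.** Put $J\equiv[\frac38,\frac58]$ and $J'\equiv[\frac14,\frac34]$. The lower bound uses only two properties of the pilot.

(1) *Conditions.* For some $A\in[0,1]$ and every $f\in W^\circ$,

$$E_f\|\hat g-f\|_1\le\tfrac1{10}; \tag{1.1}$$

$$E_f\int_J\hat g\le A+\max_{J'}f. \tag{1.2}$$

Both hold if the pilot has accuracy $A\le\frac1{10}$ on $W^\circ$. Define

$$\varepsilon\equiv\max\{A,\ \sqrt{N_1/N_2},\ N_2^{-p/(3p+1)}\},\qquad M\equiv\varepsilon N_2, \tag{2}$$

and put $m\equiv\lceil M^{1/(2p+1)}\rceil$ and $\delta\equiv m^{-p}$. The inequality $\varepsilon\ge N_2^{-p/(3p+1)}$ is equivalent to $M^{-s}\le\varepsilon$. Thus

$$M\le m^{2p+1}\le CM,\qquad\delta\le\varepsilon\le1,\qquad N_1\le\varepsilon M. \tag{3}$$

Fix $C^\infty$ pdf's $u,v$ with compact support in $(0,1)$, such that $u=0$ and $v=1$ on $J'$. Fix a nonzero $C^\infty$ function $\phi$ with compact support in $(0,1)$, such that $\int\phi=0$ and $|\phi|\le1$. Divide $J$ into $m$ equal intervals $I_i$, with left endpoints $x_i$. Let $\phi_i(x)\equiv\frac{\delta}{16}\phi(4m(x-x_i))$ on $I_i$, and $\phi_i\equiv0$ elsewhere. Put

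$$f_0\equiv(1-\varepsilon)u+\varepsilon v,\qquad f_\sigma\equiv f_0+\sum_{i=1}^m\sigma_i\phi_i,\qquad\sigma\in\{-1,1\}^m. \tag{4}$$

On $J'$ we have $\varepsilon/2\le f_\sigma\le2\varepsilon$. Every $f_\sigma$ lies in $W^\circ$ provided that

$$L\ge L_p\equiv\|u^{(p)}\|_\infty+\|v^{(p)}\|_\infty+4^p\|\phi^{(p)}\|_\infty .$$

The norm $\lambda\equiv\|\phi_i\|_1$ satisfies $m\lambda=\delta\|\phi\|_1/64\le\delta/64$.

As in Assouad's method [2], we give $\sigma$ the uniform distribution. The testing argument will be applied to the first sample only. The second sample may well determine $\sigma$, and Lemma (2.A.1) will show that the estimator cannot exploit this.

(5) LEMMA. *Suppose that $L\ge L_p$ and that conditions (1) hold. Given $Y$, the signs $\sigma_i$ are independent. There is an event $\Omega$, determined by $Y$ and the pilot, with $\Pr(\Omega)\ge\frac15$, on which*

$$E[\,\|\hat f-f_\sigma\|_1\mid Y]\ge c\delta$$

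*for every choice of $K$ and $\hat a$.*

PROOF. The $\phi_i$ have disjoint supports, so the likelihood of $Y$ is a product of factors each involving at most one sign. This gives the independence.

Put $\mu_i\equiv E[\sigma_i\mid Y]$. Then $E|\mu_i|$ is the total variation distance between the laws of $Y$ given $\sigma_i=1$ and given $\sigma_i=-1$. By convexity, Pinsker's inequality, the chi-square bound on Kullback divergence, and (3),

$$(E|\mu_i|)^2\le\frac{N_1}2\int\frac{(2\phi_i)^2}{\varepsilon/2}\le\frac{N_1}{256\,\varepsilon\,m^{2p+1}}\le\frac1{256}.$$

By (1), $E\|\hat g-f_0\|_1\le\frac1{10}+\frac1{64}$ and $E\int_J\hat g\le3\varepsilon$. Let $\Omega$ be the event that

$$\|\hat g-f_0\|_1\le\tfrac25,\qquad\int_J\hat g\le12\varepsilon,\qquad\frac1m\sum_i|\mu_i|\le\tfrac14 .$$

Markov's inequality gives $\Pr(\Omega)\ge1-\frac3{10}-\frac14-\frac14=\frac15$.

Now fix $Y\in\Omega$. Then $\|g-f_\sigma\|_1\le\frac12$ for every $\sigma$. Call $i$ *good* if $|\mu_i|\le\frac12$ and $|G(I_i)|\le48\varepsilon/m$. At most $m/2$ indices fail the first test and at most $m/4$ fail the second. So at least $m/4$ are good.

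Write

$$\ell(\sigma)\equiv E[\,\|\hat f-f_\sigma\|_1\mid Y,\sigma],\qquad\rho\equiv E[\ell(\sigma)\mid Y],\qquad B_\sigma\equiv\hat a+Pf_\sigma-f_\sigma .$$

By Jensen's inequality, $\|B_\sigma\|_1\le\ell(\sigma)$. Hence the expected $L_1$ distance of $\hat f$ from its conditional mean is at most $2\ell(\sigma)$. After the substitution $t=G(x)$, this distance is the quantity $V$ of Lemma (2.A.1). Applying that lemma at a $\sigma$ with $\ell(\sigma)\le\rho$, we find

$$\int_U|K_0|\le56\rho\sqrt{1+N_2|U|}\qquad\text{for every }U.$$

For good $i$ we have $N_2|G(I_i)|\le48M/m\le48\delta^{-2}$. Consequently

$$\int_{I_i}|P\phi_i|\le\int|\phi_i(y)|\int_{G(I_i)}|K_0(t-G(y))|\,dt\,dy\le392\,\lambda\rho/\delta .$$

If $\rho\ge\delta/784$, there is nothing more to prove. Otherwise $\int_{I_i}|P\phi_i-\phi_i|\ge\lambda/2$ for each good $i$. When $\sigma$ and $\sigma'$ differ only in that coordinate, $B_\sigma-B_{\sigma'}=\pm2(P\phi_i-\phi_i)$, and so

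$$\int_{I_i}|B_\sigma|+\int_{I_i}|B_{\sigma'}|\ge\lambda .$$

Given $Y$ and the other signs, each value of $\sigma_i$ has probability at least $\frac14$. Therefore $E[\int_{I_i}|B_\sigma|\mid Y]\ge\lambda/4$. Summing over the good indices gives $\rho\ge m\lambda/16\ge c\delta$. □

Taking expectations and using (3), we obtain the lower bound.

(6) THEOREM. *Suppose that $L\ge L_p$ and that the pilot satisfies conditions (1). With $M$ defined by (2), every two-pass estimator based on this pilot satisfies*

$$\sup_{f\in W^\circ}E_f\|\hat f-f\|_1\ge cM^{-s}.$$

For the pilots used in [1], condition (1.2) can hold with $A$ far below the accuracy. Consider the example given there, $w_k(h)=1/(1+(hk)^2)$, whose kernel is

$$K_h(x)=\frac\pi h\,\frac{\cosh(\pi(1-2|x|)/h)}{\sinh(\pi/h)},\qquad|x|\le\tfrac12 .$$

(7) COROLLARY. *Let $L\ge L_p$ and $\hat g=N_1^{-1}\sum_{j\le N_1}K_h(\cdot-X_j)$, where $h\le1/\log N_2$ and $N_1h\to\infty$. Then for all large $N_2$, every two-pass estimator based on this pilot satisfies*

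$$\sup_{f\in W^\circ}E_f\|\hat f-f\|_1\ge c\min\{(N_1N_2)^{-s/2},\ N_2^{-p/(3p+1)}\}.$$

PROOF. The $L_1$ risk of the pilot is at most $C(h+(N_1h)^{-1/2})$, so (1.1) holds eventually. Since $E_f\hat g=K_h*f$, condition (1.2) holds with

$$A=\int_{1/8<|x|\le1/2}K_h=\frac{\sinh(3\pi/(4h))}{\sinh(\pi/h)}\le e^{-\pi/(4h)}\le N_2^{-p/(3p+1)} .$$

Now apply Theorem (6). □

**C. Weights selected from the whole sample.** In practice the amount of smoothing is chosen after all the data have been seen. The next result allows that choice to depend on $f$ as well.

(1) THEOREM. *Assume the hypotheses of Theorem (2.B.6). Let $\hat f_1,\dots,\hat f_D$ be two-pass estimators with the same pilot, whose kernels have $L_1$ norm at most $\Lambda$, where $\Lambda\ge1$. There is a constant $c_1=c_1(p)>0$ such that, if $\Lambda^2\log D\le c_1M^{1/(2p+1)}$, then*

$$\sup_{f\in W^\circ}E_f\min_{d\le D}\|\hat f_d-f\|_1\ge cM^{-s}.$$

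PROOF. We use the bounded differences inequality [11]. If $Z$ is a function of independent variables, and changing the $j$th alters $Z$ by at most $a_j$, then $Ee^{z(Z-EZ)}\le\exp(z^2\sum a_j^2/8)$ for all real $z$.

Fix $Y\in\Omega$. Put $Z_d\equiv\|\hat f_d-f_\sigma\|_1$, and define $\ell_d(\sigma)$ and $\rho_d$ as in the proof of Lemma (2.B.5). Changing one observation of the second sample alters $Z_d$ by at most $2\Lambda/N_2$.

If one sign is changed, $f_\sigma$ moves by $2\lambda$ in $L_1$. The second samples under the two densities can then be coupled so that corresponding observations differ with probability $\lambda$. Thus $\ell_d$ changes by at most $2\lambda+2\Lambda\lambda\le4\Lambda\lambda$.

Apply the inequality first to the second sample given $\sigma$, and then to the independent signs. By (2.B.3),

$$E[e^{z(\rho_d-Z_d)}\mid Y]\le\exp\{Cz^2\Lambda^2(N_2^{-1}+m\lambda^2)\}\le\exp\{Cz^2\Lambda^2\delta^2/m\}.$$

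Summing over $d$, using Jensen's inequality and optimizing in $z$, we get

$$E[\max_d(\rho_d-Z_d)\mid Y]\le C\delta\Lambda\sqrt{(\log D)/m}.$$

Every $\rho_d$ is at least $c\delta$. For small $c_1$ it follows that $E[\min_dZ_d\mid Y]\ge c\delta/2$ on $\Omega$. □

*Remark.* Since $M\ge\sqrt{N_2}$, the hypothesis holds for large $N_2$ whenever $\Lambda$ and $\log D$ are bounded by fixed powers of $\log N_2$. This covers every rule for choosing a truncation point up to $N_2$, because the Dirichlet kernels have $\Lambda=O(\log N_2)$. It also covers the choice of bandwidth for a nonnegative kernel of integral one from a grid of polynomial size.

## 3. Estimators which attain the bound

**A. Reduction to the bias.** Throughout this section

$$C_0N_1^{-s}\le A\le\tfrac1{10}, \tag{1}$$

where $C_0=C_0(p,L)\ge1$ is sufficiently large. Put $\varepsilon\equiv\max\{A,\sqrt{N_1/N_2}\}$ and $M\equiv\varepsilon N_2$. Then $M\ge N_1$, so $M^{-s}\le A\le\varepsilon$. The definitions therefore agree with (2.B.2), and we retain $m$, $\delta$ and (2.B.3).

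Fix a bounded function $\kappa$ on the line, supported in $[-\frac12,\frac12]$, with $\int\kappa=1$ and $\int t^i\kappa(t)\,dt=0$ for $1\le i<p$. In the second pass we take $\hat a=0$ and

$$K(t)\equiv n\kappa(nt)\quad(|t|\le\tfrac12),\qquad n\equiv m/\varepsilon .$$

The expected $L_1$ norm of the random error is at most $\|K\|_2/\sqrt{N_2}\le C\sqrt{m/M}\le C\delta$. Hence

$$E_f\|\hat f-f\|_1\le C\delta+E_f\|K*r-r\|_1 . \tag{2}$$

We will use the three elementary estimates

$$\|K*\psi-\psi\|_1\le C\min\{\|\psi\|_1,\ n^{-1}TV(\psi),\ n^{-p}\|\psi^{(p)}\|_1\}, \tag{3}$$

the last for $\psi$ with $\psi^{(p-1)}$ absolutely continuous. It remains to find a pilot of accuracy $A$ for which the bias term in (2) is at most $C\delta$. The difficulty is that $r$ can be rough where the pilot is small.

Our pilots start from preliminary estimates with values in $W$. For $0<\eta\le1$ define

$$H_\eta(f,g)^2\equiv\int_0^1(\sqrt{f+\eta}-\sqrt{g+\eta})^2,\qquad f^{[\eta]}\equiv\frac{f+\eta}{1+\eta}.$$

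The next lemma applies the mixture argument of Yang and Barron [16].

(4) LEMMA. *For $\eta,\zeta\in(0,1]$ there is a $W$-valued function $\tilde f$ of $Y$ such that, for all $f\in W$,*

$$E_fH_\eta(f,\tilde f)^2\le C(\zeta^2/\eta+\zeta^{-1/p}/N_1).$$

PROOF. Independently replace each observation by a uniform variable with probability $\eta/(1+\eta)$. The new observations have pdf $f^{[\eta]}$. By [9], $W$ contains a $\zeta$-net $f_1,\dots,f_D$ in the uniform norm with $\log D\le C\zeta^{-1/p}$. The chi-square bound shows that the Kullback divergence $KL(f^{[\eta]},f_d^{[\eta]})$ is at most $\zeta^2/\eta$ for some $d$.

Put the uniform prior on the $f_d^{[\eta]}$, and let $q_i$ be the predictive pdf after $i$ observations. The chain rule for divergence gives

$$\sum_{i=0}^{N_1-1}E\,KL(f^{[\eta]},q_i)\le\log D+N_1\zeta^2/\eta .$$

The average of the $q_i$ equals $\tilde f^{[\eta]}$ for some $\tilde f\in W$. Divergence is convex and dominates squared Hellinger distance, so $\tilde f$ satisfies the bound. Finally, replace $\tilde f$ by its conditional expectation given $Y$. This stays in $W$ and, by convexity, does not increase the risk. □

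Take $\eta=1$ and $\zeta=N_1^{-s}$. Since $\|f-g\|_1\le\sqrt8\,H_1(f,g)$ for pdf's, we obtain a $W$-valued estimate $\bar f$ with

$$\sup_{f\in W}E_f\|\bar f-f\|_1\le CN_1^{-s}. \tag{5}$$

**B. A pilot for a small first sample.** When $\varepsilon=A$, we take the *inverse* transformation to be a spline, obtained by applying Schoenberg's smoothing [14] to a quantile function. The transformed density is then locally close to a polynomial, and its derivatives are controlled by its distance from 1.

We need a bound of a type due to Colombini, Jannelli and Spagnolo [4], and include its short proof.

(1) LEMMA. *If $f\in W$ and $\alpha>0$, then $\int_0^1|f'|/(f+\alpha)\le C\alpha^{-1/p}$.*

PROOF. We claim that $\int_{\{f\le z\}}|f'|\le Cz^{1-1/p}$ for $z>0$. For $z\ge1$ this holds because $f'$ is bounded.

For $z<1$, divide $[0,1]$ into $\lceil z^{-1/p}\rceil$ equal intervals. On each, write $f=\Pi+R$, where $\Pi$ is a Taylor polynomial of degree less than $p$, $|R|\le Cz$, and $\int|R'|\le Cz$. Where $f\le z$ we have $|\Pi|\le Cz$. Since $\Pi$ has at most $p$ monotone pieces, the integral of $|\Pi'|$ over this set is at most $Cz$. Summing over the intervals proves the claim.

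The set where $2^i\alpha\le f+\alpha<2^{i+1}\alpha$ thus contributes at most $C(2^i\alpha)^{-1/p}$. Sum over $i\ge0$. □

Let $b\ge1$ be an integer, and put $\alpha\equiv b^{-p}$ and $\tau\equiv b^{-p-1}$. For $\bar f\in W$, let $Q_0:\mathbb R\to\mathbb R$ be the inverse of $x\mapsto\int_0^x\bar f^{[\alpha]}$. Interpolate $Q_0$ linearly at the multiples of $\tau$. Convolve the interpolant $p+1$ times with the uniform density on $[0,\tau]$, and call the result $Q$.

Then $Q\in C^{p+1}$, and $Q$ is a polynomial of degree at most $p+2$ between consecutive multiples of $\tau$. Also $Q(t+1)=Q(t)+1$ and $0<Q'\le2/\alpha$. Hence

$$g\equiv(Q^{-1})' \tag{2}$$

is a positive continuous periodic pdf.

(3) LEMMA. *The pdf (2) satisfies*

$$\|g-\bar f\|_1\le C\alpha . \tag{3.1}$$

*For every $f\in W$, the transformed density $r$ has a Lipschitz derivative of order $p-1$, and*

$$\|r^{(p)}\|_1\le C\tau^{-p}(\|f-g\|_1+\alpha). \tag{3.2}$$

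PROOF. Put $q\equiv Q_0'=1/(\bar f^{[\alpha]}\circ Q_0)$ and $U_t\equiv[t-(p+2)\tau,\ t+\tau]$. By construction, $Q'(t)$ is an average of values of $q$ on $U_t$, and $Q(t)=Q_0(t^*)$ for some $t^*\in U_t$. Substitute $x=Q(t)$ and use $1-e^{-z}\le z$:

$$\begin{aligned}\|g-\bar f^{[\alpha]}\|_1&=2\int_0^1(g-\bar f^{[\alpha]})_+\,dx=2\int_0^1\Big(1-\frac{Q'(t)}{q(t^*)}\Big)_+dt\\&\le2\int_0^1\big(\max_{U_t}\log q-\min_{U_t}\log q\big)\,dt\le2(p+3)\,\tau\,TV(\log q).\end{aligned}$$

By Lemma (1), $TV(\log q)=\int|\bar f'|/(\bar f+\alpha)\le Cb$. Since $\tau b=\alpha$ and $\|\bar f^{[\alpha]}-\bar f\|_1\le2\alpha$, (3.1) follows.

Let $F$ be a primitive of $f$. Because $G$ and $Q^{-1}$ differ by a constant, $r$ is a translate of $(F\circ Q)'$, and we may ignore the translation. The stated regularity follows from that of $F$ and $Q$.

Let $I$ be an interval between consecutive multiples of $\tau$, and let $l\equiv|Q(I)|\le2/b$. Markov's inequality for polynomials gives $|Q^{(i)}|\le Cl\tau^{-i}$ on $I$ for $1\le i\le p+1$. On $Q(I)$ write $F=\Pi+R$, where $\Pi$ is a Taylor polynomial of degree at most $p$. Then $|R^{(i)}|\le Ll^{p+1-i}$ almost everywhere for $i\le p+1$. The chain rule gives

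$$|(R\circ Q)^{(i)}|\le Cl^{p+1}\tau^{-i}\quad\text{a.e. on }I,\qquad1\le i\le p+1 .$$

Now $r-1=S+(R\circ Q)'$, where $S\equiv(\Pi\circ Q)'-1$ is a polynomial of degree less than $p(p+2)$. By scaling and equivalence of norms, $\int_I|S^{(p)}|\le C\tau^{-p}\int_I|S|$. Therefore

$$\int_I|r^{(p)}|\le C\tau^{-p}\Big(\int_I|r-1|+l^{p+1}\Big).$$

Over one period the lengths $l$ add up to 1, so $\sum l^{p+1}\le(2/b)^p=2^p\alpha$. Summation proves (3.2). □

(4) THEOREM. *Assume (3.A.1) and $A\ge\sqrt{N_1/N_2}$. There is a pilot of accuracy $A$ on $W$ for which the estimator of Section 3.A has $\sup_WE_f\|\hat f-f\|_1\le C\delta$.*

PROOF. Apply the construction (2) to the estimate $\bar f$ of (3.A.5). Let $b$ be the least positive integer for which the right side of (3.1) is at most $A/2$. Then $cA\le\alpha\le CA$, and the pilot has accuracy $A$ when $C_0$ is large. Since $\tau^{-p}\alpha=\alpha^{-p}$, (3.2) gives $E_f\|r^{(p)}\|_1\le CA^{-p}$. By (3.A.3), the bias term in (3.A.2) is at most $C(nA)^{-p}=C\delta$. □

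**C. A pilot for a large first sample.** When $\varepsilon>A$, a different property of $r$ is useful. A ratio of two members of $W$ is close to a function with few monotone pieces, and monotonicity survives every increasing change of variable.

(1) LEMMA. *Let $f,g\in W$ with $g>0$. Then*

$$\|K*r-r\|_1\le C\Big(\delta+\frac\varepsilon\delta H_\varepsilon(f,g)^2\Big).$$

PROOF. Divide $[0,1]$ into $m$ equal intervals. Adding a constant to the Taylor polynomials, we obtain piecewise polynomials $f_m,g_m$ of degree less than $p$ with

$$f\le f_m\le f+C\delta,\qquad g\le g_m\le g+C\delta .$$

Put $\psi\equiv(f_m-g_m)/(g_m+\varepsilon)$. Since $\min(\psi^2,|\psi|)\le C(\sqrt{1+\psi}-1)^2$,

$$\int(g_m+\varepsilon)\min(\psi^2,|\psi|)\le CH_\varepsilon(f_m,g_m)^2\le C\big(H_\varepsilon(f,g)^2+\delta^2/\varepsilon\big). \tag{2}$$

Let $T\equiv\delta/\varepsilon\le1$, and let $\psi_T\equiv\max(-T,\min(\psi,T))$. Then $|\psi-\psi_T|\le\min(\psi^2,|\psi|)/T$. The identity

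$$f-g-g\psi_T=(f-f_m)-(g-g_m)+(g_m+\varepsilon)(\psi-\psi_T)+(g_m-g+\varepsilon)\psi_T$$

and (2) now give

$$\|f-g-g\psi_T\|_1\le C\Big(\delta+\frac\varepsilon\delta H_\varepsilon(f,g)^2\Big).$$

The left side equals $\|r-r_0\|_1$, where $r_0\equiv1+\psi_T\circ G^{-1}$.

On each of the $m$ intervals, $\psi$ is a rational function of bounded degree without poles. Hence $\psi_T$ has at most $Cm$ monotone pieces, and

$$TV(r_0)=TV(\psi_T)\le CmT=Cn\delta .$$

Apply the first estimate of (3.A.3) to $r-r_0$ and the second to $r_0$. □

(3) THEOREM. *Assume (3.A.1) and $A<\sqrt{N_1/N_2}$. There is a pilot of accuracy $A$ on $W$ for which the estimator of Section 3.A has $\sup_WE_f\|\hat f-f\|_1\le C\delta$.*

PROOF. Here $N_1=\varepsilon M$, so $m/N_1\le C\delta^2/\varepsilon$. Lemma (3.A.4) with $\eta=\varepsilon$ and $\zeta=\delta$ provides $\tilde f$ with $E_fH_\varepsilon(f,\tilde f)^2\le C\delta^2/\varepsilon$. With $\bar f$ as in (3.A.5), define

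$$\Phi(g)\equiv N_1^{s}\|g-\bar f\|_1+\varepsilon\delta^{-2}H_\varepsilon(g,\tilde f)^2,\qquad g\in W.$$

Mixing with the uniform pdf shows that the strictly positive members of $W$ are dense in $W$. Fix a dense sequence of them, and let $\hat g$ be its first term with $\Phi(\hat g)<\inf_W\Phi+1$. Then $E_f\Phi(\hat g)\le E_f\Phi(f)+1\le C$. By the triangle inequality,

$$E_f\|\hat g-f\|_1\le CN_1^{-s},\qquad E_fH_\varepsilon(f,\hat g)^2\le C\delta^2/\varepsilon .$$

The first bound gives accuracy $A$ when $C_0$ is large. The second, with Lemma (1) and (3.A.2), gives the risk bound. □

**D. The exact order of the risk.** For a class $\mathcal C$ of pdf's, let

$$\mathcal R(\mathcal C;N_1,N_2,A)\equiv\inf_{\hat f}\ \sup_{f\in\mathcal C}E_f\|\hat f-f\|_1 ,$$

where the infimum is over all two-pass estimators whose pilot has accuracy $A$ on $\mathcal C$.

(1) THEOREM. *Let $p\ge1$ be an integer and $L\ge L_p$. Suppose that $N_1\le N_2$ and $C_0N_1^{-s}\le A\le\frac1{10}$. Then, for $\mathcal C=W$ and for $\mathcal C=W^\circ$,*

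$$cM^{-p/(2p+1)}\le\mathcal R(\mathcal C;N_1,N_2,A)\le CM^{-p/(2p+1)},\qquad M=\max\{AN_2,\sqrt{N_1N_2}\}.$$

*The upper bound is attained with a positive continuous pilot, nonrandom square-summable weights, and no offset.*

PROOF. Accuracy $A$ on either class implies conditions (2.B.1), so Theorem (2.B.6) gives the lower bound. Theorems (3.B.4) and (3.C.3) give the upper bound. □

*Discussion.* Up to a constant, the lower limit on $A$ is the minimax risk for the first sample, so no attainable order of accuracy is left out.

The geometric mean can be understood as follows. On a plateau of height $\varepsilon$, the first sample is worth $N_1/\varepsilon$ observations, because the noise there is small; compare [12]. The transformation compresses the plateau by the factor $\varepsilon$, while the number of terms is limited by the random error elsewhere. The second sample is therefore worth only $\varepsilon N_2$ observations there. The two counts agree at $\sqrt{N_1N_2}$. The pilot can avoid compression only by overestimating the plateau, and its allowance for doing so is $A$.

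For a rate-optimal pilot, $A=C_0N_1^{-s}$, the risk is not monotone in $N_1$. Its order *increases* until $N_1$ reaches $N_2^{(2p+1)/(4p+1)}$, where $M$ has order $N_2^{(3p+1)/(4p+1)}$. For $p=2$ the worst first sample has size of order $N_2^{5/9}$. The best possible rate is then $N_2^{-14/45}$, against $N_2^{-18/45}$ for the untransformed series.

In the limit considered in [1], with $N_1$ fixed and $N_2\to\infty$, the best risk is of order $A^{-s}N_2^{-s}$. Improving the pilot reduces the bias coefficient at a fixed point of positive density, as shown there. It also sends the worst-case constant $A^{-s}$ to infinity.

## 4. An example for integrated square error

Since $E\|\hat f-f\|_2^2\ge(E\|\hat f-f\|_1)^2$, the bounds of Section 2 may be squared to give bounds on mean integrated square error. For this loss there is also an obstruction which does not depend on smoothness.

Let $u_1,v_1$ be $C^\infty$ pdf's with compact support in $(0,1)$. Suppose that $u_1(x)=(x-\frac12)^2$ on $J'$, that $v_1$ vanishes outside $J'$, and that $v_1\ge1$ on $J$. The family

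$$\mathcal V\equiv\{(1-\theta)u_1+\theta v_1:\ 0<\theta\le\tfrac12\}$$

has a valley whose depth is the only unknown. For each $p$ it lies in $W^\circ$ when $L$ is large. In the next theorem and its proof, constants depend only on $u_1$ and $v_1$.

(1) THEOREM. *If $N_1\le N_2$ and the pilot has accuracy $A\in(0,\frac1{10}]$ on $\mathcal V$, then every two-pass estimator based on it satisfies*

$$\sup_{f\in\mathcal V}E_f\|\hat f-f\|_2^2\ge c\min\{(AN_2)^{-1},\ N_1^{-3/5}N_2^{-2/5}\}.$$

PROOF. Put $\eta\equiv\frac18\max\{A^{1/3},(N_1/N_2)^{1/5}\}$. It suffices to prove the lower bound $c/(N_2\eta^3)$.

Let $f_0$ be the member of $\mathcal V$ with $\theta=\eta^2$, and let $\psi\equiv v_1-u_1$. Everywhere $f_0\ge u_1/2$, and on $J$ we have $f_0\ge\frac12(x-\frac12)^2+\eta^2$. Hence, with $0/0=0$,

$$\int\psi^2/f_0\le C/\eta . \tag{2}$$

Let $f_1\equiv f_0+\Delta\psi$, where $\Delta\equiv\gamma\sqrt{\eta/N_1}$. For a small constant $\gamma$, we have $f_1\in\mathcal V$. Moreover, (2) and Pinsker's inequality show that the two laws of $Y$ are within total variation distance $\frac14$. The event $\Omega'\equiv\{\|\hat g-f_0\|_1\le4A\}$ has probability at least $\frac34$ under $f_0$. It therefore has mass at least $\frac12$ under the minimum of the two laws.

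Fix $Y\in\Omega'$, and let $\rho_i^2$ be the conditional mean integrated square error under $f_i$. We need only show that $\rho_0+\rho_1\ge c(N_2\eta^3)^{-1/2}$, and we may suppose $\rho_0<\infty$.

Let $\omega(t)$ be the standard deviation of $K(t-G(X))$ when $X$ has pdf $f_0$. Then

$$N_2\rho_0^2\ge\int g^2\,(\omega\circ G)^2\ge\|\omega\|_1^2 .$$

The set $S\equiv\{\omega\le4\|\omega\|_1\}$ has measure at least $\frac34$. By (2.A.2),

$$16\|\omega\|_1^2\ge\int_S\omega^2\ge\frac18\iint(K(y)-K(y'))^2\,dy\,dy'=\frac14\|K_0\|_2^2 .$$

Thus $\|K_0\|_2\le8\rho_0\sqrt{N_2}$.

Let $I\equiv[\frac12-\eta,\frac12+\eta]$. Then $|G(I)|\le\int_If_0+4A\le C\eta^3$. The function $k(z)\equiv\int_{G(I)}|K_0(t-z)|\,dt$ accordingly satisfies

$$\|k\|_\infty\le C\eta^{3/2}\|K_0\|_2,\qquad\|k\|_2\le C\eta^3\|K_0\|_2 .$$

The set $\{g<f_0/2\}$ has $f_0$-measure at most $8A$. Splitting the integral over this set and its complement gives

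$$\int(k\circ G)^2f_0\le8A\|k\|_\infty^2+2\|k\|_2^2\le C\eta^6\|K_0\|_2^2 .$$

Since $\int\psi=0$, the Cauchy-Schwarz inequality and (2) yield

$$\int_I|P\psi|\le\int|\psi|\,(k\circ G)\le C\eta^{5/2}\|K_0\|_2\le C\eta\,\rho_0\sqrt{N_2\eta^3}.$$

On the other hand, $\int_I\psi\ge\eta$. So either $\rho_0\ge c(N_2\eta^3)^{-1/2}$, or $\int_I|P\psi-\psi|\ge\eta/2$. In the second case $\|P\psi-\psi\|_2\ge c\sqrt\eta$. The two conditional biases differ by $\Delta(P\psi-\psi)$, whence

$$\rho_0+\rho_1\ge c\Delta\sqrt\eta\ge c\,\eta/\sqrt{N_1}\ge c(N_2\eta^3)^{-1/2}.$$

The last step uses $\eta^5\ge cN_1/N_2$. □

(3) COROLLARY. *Let $p\ge9$, and let $L\ge L_p$ be so large that $\mathcal V\subset W^\circ$. Take $N_1=\lceil N_2^a\rceil$ with $a=3/(3+5s)$, and $A=C_0N_1^{-s}$. As $N_2\to\infty$, every two-pass estimator whose pilot has accuracy $A$ on $W^\circ$ has maximal mean integrated square error on $W^\circ$ exceeding $M^{-2s}$ by a positive power of $N_2$.*

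PROOF. Both terms in the minimum of Theorem (1) have order $N_2^{-(1-as)}$, while $M^{-2s}\le N_2^{-s(1+a)}$. The inequality $s(1+a)>1-as$ is equivalent to $5s^2+4s>3$, which holds for $s\ge9/19$. □

## 5. Summary and conclusions

We have determined, up to constants, the best worst-case $L_1$ risk of the two-pass Fourier-series method on smoothness classes large enough to contain densities with low plateaus. A pilot of accuracy $A$ leaves an effective sample size of $\max\{AN_2,\sqrt{N_1N_2}\}$. With a uniformly consistent pilot, the usual minimax rate can therefore be kept only if the first pass uses a fixed fraction of the data. This gives some theoretical support to the decision in [1, Section 4] to give the whole sample to the first pass.

The change of variable is invertible and loses no information. The loss arises because a weighted Fourier series smooths by the same amount everywhere on the transformed scale. Our bounds do not cover a locally adaptive second pass or unrestricted term-by-term thresholding. For integrated square error we have proved lower bounds only, and Section 4 shows that its exact order cannot always be the square of the $L_1$ order.

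## REFERENCES

[1] Anderson, G. L. and de Figueiredo, R. J. P. (1980). An adaptive orthogonal-series estimator for probability density functions. *Ann. Statist.* **8** 347–376.

[2] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296** 1021–1024.

[3] Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. verw. Gebiete* **47** 119–137.

[4] Colombini, F., Jannelli, E. and Spagnolo, S. (1983). Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa* (4) **10** 291–312.

[5] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley.

[6] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

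[7] Hössjer, O. and Ruppert, D. (1995). Asymptotics for the transformation kernel density estimator. *Ann. Statist.* **23** 1198–1222.

[8] Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* **10** 1053–1105.

[9] Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl.* (2) **17** 277–364.

[10] Kronmal, R. and Tarter, M. (1968). The estimation of probability densities and cumulatives by Fourier series methods. *J. Amer. Statist. Assoc.* **63** 925–952.

[11] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press.

[12] Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

[13] Ruppert, D. and Cline, D. B. H. (1994). Bias reduction in kernel density estimation by smoothed empirical transformations. *Ann. Statist.* **22** 185–210.

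[14] Schoenberg, I. J. (1946). Contributions to the problem of approximation of equidistant data by analytic functions. *Quart. Appl. Math.* **4** 45–99.

[15] Watson, G. S. (1969). Density estimation by orthogonal series. *Ann. Math. Statist.* **40** 1496–1498.

[16] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

[17] Zhao, P. and Lai, L. (2020). Analysis of KNN density estimation. arXiv:2010.00438.
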